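# Conditional Independence beyond Well-Founded Bayesian Networks: An Exact Criterion and Counterexamples with a Unique Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Measure-theoretic Bayesian networks (MTBNs) allow arbitrarily many random variables but forbid infinite ancestor chains. We determine which conditional independences survive when this restriction is removed. For acyclic graphs and vertex sets of any cardinality, an independence is implied exactly when the two sets are d-separated and at most one of them *escapes to infinity*. The counterexamples need at most eight values per variable.

Requiring a unique measure does not repair d-separation. We construct a stationary, uniformly ergodic network in which two d-separated variables are equal, uniformly distributed and independent of the evidence. On irreducible graphs ordered by the integers, uniqueness adds no implied independence at all. Finally, for integer-ordered networks on standard Borel spaces whose ancestral subnetworks have unique measures, we prove a zero–one law. It shows that point masses of non-vanishing size in the past states restore d-separation, and we show that no vanishing size suffices.

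## 1. Introduction

Wu et al. (2018) introduced MTBNs as a semantics for probabilistic programs. They prove that a well-founded network represents a unique measure, under which each variable is independent of its non-descendants given its parents. One of their aims is to establish the conditional independences implied by an infinite graph. Well-foundedness, however, excludes even a stationary Markov chain.

Some independences are lost without it: two disjoint ancestor chains can copy the same coin. One might blame this on the network representing several measures. The following *key example* shows that the problem remains when the measure is unique.

Let $\mathbb K=\mathbb F_2^{\mathbb N}$. For $k\in\mathbb K$, let $k[0],k[1]\in\mathbb K$ be its even and odd digits. In each round $t\in\mathbb Z$, Alice holds a key $a_t$ and Bob holds a key $b_t$. A fair bit $i_t$ and a uniform offset $o_t\in\mathbb K$ are drawn in public. Alice announces half of her key, and Bob says whether it matches his:

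$$
\begin{aligned}
m_t&=a_t[i_t], & e_t&=\mathbf 1\{m_t=b_t[i_t]\},\\
a_{t+1}&=o_t+e_t\,a_t[1-i_t], & b_{t+1}&=o_t+e_t\,b_t[1-i_t].
\end{aligned}\tag{1}
$$

Suppose we observe every public variable before round 0. This evidence d-separates $a_0$ from $b_0$, and the network represents exactly one measure. Yet under that measure $a_0=b_0$, and the common key is uniform given the evidence.

The example raises two questions:

- Which independences does an arbitrary infinite graph imply?
- What does uniqueness of the measure add?

### 1.1 Main Contributions

**An exact criterion.** Theorem 3.4 answers the first question for all acyclic graphs, all measurable spaces and all vertex sets. On MTBNs the criterion reduces to d-separation. In general it cannot be tested one pair of vertices at a time.

**Counterexamples with a unique measure.** Theorem 4.2 verifies the key example. Theorem 4.3 treats every irreducible graph ordered by the integers. There, each independence rejected by our criterion fails in a network whose ancestral subnetworks all have unique measures.

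**A sharp threshold.** For integer-ordered networks with this uniqueness property and standard Borel spaces, a failure of d-separation forces maximal dependence in the remote past (Theorem 4.4). This determines how large a point mass in the state must be to exclude such a failure (Corollary 4.5).

### 1.2 Organization

Section 2 reviews earlier work. Section 3 states the criterion, and Section 4 treats networks with a unique measure. The longer proofs are in Appendices A–C.

## 2. Related Work

For finite graphs, d-separation is sound and complete (Geiger et al., 1990). We use its formulation by moral graphs (Lauritzen et al., 1990).

The closest earlier results concern time series. Thams et al. (2022) prove soundness for finite vertex sets in stable vector autoregressions. Hochsprung et al. (2024) extend soundness to a much wider class of stochastic difference equations. Eichler (2012) conditions on infinite pasts under a separability assumption, which he derives from positive densities and conditional mixing. These works give sufficient conditions on the process. We give an exact condition on an arbitrary graph, and show that uniform ergodicity is insufficient when the evidence is infinite.

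For undirected models, the global Markov property can fail (von Weizsäcker, 1980; Israel, 1986). Montague and Rajaratnam (2018) give conditions under which it holds.

Several ingredients are classical:

- Sums that start in the infinite past come from Tsirelson's equation (Yor, 1992), and a related effect underlies Kaijser's (1975) unstable filter.
- Lemma A.1(a) is the familiar fact that public discussion creates no shared secret (Maurer, 1993).
- Appendix B borrows additive secret sharing and random spot checks from cryptography.
- Appendix C uses Hellinger sums in the tradition of Kakutani (1948); see Jacod and Shiryaev (2003). Its last step is a result of Lauritzen (2024), whose short proof we include.

## 3. Independences Implied by an Infinite Graph

Let $G=(V,E)$ be an acyclic digraph of any cardinality. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants. A vertex counts as its own ancestor and descendant. Put $\mathrm{nd}(v)=V\setminus\mathrm{de}(v)$ and $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. A set $U$ is **ancestral** if $\mathrm{an}(U)=U$.

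**Definition 3.1.** A **network** on $G$ gives each vertex $v$ a measurable space $\mathcal X_v$ and a probability kernel $K_v$ from $\mathcal X_{\mathrm{pa}(v)}$ to $\mathcal X_v$. A probability measure $\mu$ on $\mathcal X_V$ is **Markov at $v$** if $K_v(X_{\mathrm{pa}(v)},\cdot)$ is a conditional law of $X_v$ given $X_{\mathrm{nd}(v)}$. The network **represents** $\mu$ if $\mu$ is Markov at every vertex.

This is the definition of Wu et al. with acyclicity in place of well-foundedness. The marginal of a represented measure on an ancestral set is represented by the subnetwork on that set.

Fix disjoint sets $A,B,C\subseteq V$, and let $W=\mathrm{an}(A\cup B\cup C)$.

**Definition 3.2.** For ancestral $U$, the undirected graph $H(U)$ has vertex set $U\setminus C$. Two distinct vertices are adjacent if both lie in $\mathrm{fa}(w)$ for some $w\in U$, called a **witness** of the edge. The sets $A$ and $B$ are **d-separated** by $C$ if no component of $H(W)$ meets both.

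This agrees with the definition by blocked paths, since either kind of connection is exhibited by a finite subgraph. Let $S$ be the union of the components of $H(W)$ that meet $A$, and let $T=W\setminus(S\cup C)$.

**Definition 3.3.** A **funnel** is a sequence of finite sets $F_0,F_1,\ldots\subseteq W$ with $F_{n+1}\subseteq\mathrm{pa}(F_n)$. The set $A$ **escapes** if there are a funnel and vertices $k_0\in A,k_1,k_2,\ldots$ such that, for every $n$, the vertices $k_n$ and $k_{n+1}$ lie in one component of $H(\mathrm{an}(F_n))$. Escape of $B$ is defined in the same way.

**Theorem 3.4.** *The following are equivalent.*

1. *$X_A\perp X_B\mid X_C$ under every measure represented by a network on $G$.*
2. *The same holds for networks in which each variable has at most eight values and each kernel reads finitely many parents.*
3. *$A$ and $B$ are d-separated by $C$, and at most one of them escapes.*

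The proof is in Appendix A. For soundness, we trace a dependence backwards and obtain a funnel. For completeness, we use two funnels to impose a parity constraint that no local Markov condition detects.

**Corollary 3.5.** *On a well-founded graph, d-separation is sound and complete for MTBNs, for vertex sets of any cardinality.*

*Proof.* By König's lemma, a funnel of nonempty sets contains an infinite ancestor chain. So no set escapes. ∎

**Corollary 3.6.** *For every $m\ge2$ there are a graph of bounded degree and sets $A,B,C$ with $|A|=m$ such that $X_{A'}\perp X_B\mid X_C$ is implied for every $A'\subsetneq A$, but not for $A'=A$.*

*Proof.* Take edges $b_j\to c_j\leftarrow b_{j+1}$ for $j\ge0$. For $0\le i<m$ and $n\ge0$, add $a^i_{n+1}\to a^i_n\leftarrow c_{mn+i}$. Let $A=\{a_0^i\}_i$, $B=\{b_0\}$ and $C=\{c_j\}_j$. These sets are d-separated. Both $A$ and $B$ escape through $F_n=\{a_n^i\}_i$, with $k_n=a^0_n$ and $k_n=b_{mn}$ respectively.

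Now suppose $a_0^i\notin A'$. No $c_{mn+i}$ has a child in the new set $W$, so none lies in $\mathrm{an}(F_1)$ for any funnel. An escape of $B$ would therefore keep $k_1,k_2,\ldots$ among finitely many $b_j$. This is impossible, because $k_n$ starts a directed path of length $n$ and each $b_j$ has finitely many descendants. ∎

Thus no criterion that looks for a connection, given $C$, between one vertex of $A$ and one vertex of $B$ can be exact. In particular, d-separation in a graph with added latent vertices cannot be exact.

## 4. Networks with a Unique Measure

**Definition 4.1.** A network is **determinate** if the subnetwork on every ancestral set represents exactly one measure. A graph is **sequential** if $V\subseteq\mathbb Z$ and every edge increases. A sequential graph is **irreducible** if every vertex with infinitely many ancestors has all sufficiently early vertices among them.

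Every MTBN is determinate (Wu et al., 2018, Theorem 3.6). A dynamic Bayesian network with finitely many variables per time slice is sequential once its vertices are listed in order. We write $\|\mu-\nu\|=\sup_D|\mu(D)-\nu(D)|$ for total variation distance.

### 4.1 The key example

In (1), the parents of a variable are those on the right side of its equation. Let $C$ consist of all $i_t,o_t,m_t,e_t$ with $t<0$.

**Theorem 4.2.** *Network (1) is determinate and its measure is stationary. From any initial keys, the law of the keys after $n+1$ rounds is within $2^{-n}$ of their stationary law in total variation. The set $C$ d-separates $a_0$ from $b_0$, but $a_0=b_0$ almost surely, and $a_0$ is uniform and independent of $X_C$.*

*Proof.* No family contains a key of each party, which gives d-separation.

*Existence.* Take all $a_t$ and $i_t$ independent and uniform. Put $b_t=a_t$, $e_t=1$, $m_t=a_t[i_t]$ and $o_t=a_{t+1}+a_t[1-i_t]$. Then (1) holds, so the law is Markov at each deterministic vertex.

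Given the history $(a_{\le t},i_{<t})$, the pair $(i_t,o_t)$ is uniform. By induction, all roots from round $t$ onwards are independent and uniform given that history. The non-descendants of $i_t$, or of $o_t$, are functions of the history and the other roots in this list. So the law is also Markov at the roots.

*Uniqueness.* Under any represented measure, $i_t$ is fair and independent of $(a_t,b_t)$. The next keys differ only if the present keys agree on half $i_t$ and differ on the other half. At most one value of $i_t$ has this effect, so

$$P(a_{t+1}\ne b_{t+1})\le\tfrac12P(a_t\ne b_t).$$

Iterating from the remote past gives $a_t=b_t$ almost surely. The fresh offset makes the common key uniform. This fixes the law of every pair of keys, and the kernels then fix all finite-dimensional laws. The same two observations give the mixing bound.

An ancestral set containing a non-root contains all sufficiently early rounds, so the argument applies to it as well. A set of roots represents only the product measure.

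*Secrecy.* Fix $n$. Suppose $a_t$ is uniform and independent of the public variables of rounds $-n,\ldots,t-1$, as it is for $t=-n$. Its unannounced half stays uniform when round $t$ is also observed, and hence so does $a_{t+1}$. Induct up to $t=0$ and let $n\to\infty$. ∎

### 4.2 Irreducible graphs

The failure does not depend on the particular wiring of (1).

**Theorem 4.3.** *Let $G$ be sequential and irreducible. If condition 3 of Theorem 3.4 fails, then some determinate network on $G$ with standard Borel spaces violates $X_A\perp X_B\mid X_C$.*

On these graphs, determinate networks therefore obey exactly the independences of Theorem 3.4. The proof is in Appendix B.

### 4.3 A zero–one law

The **state** at $s$ is $X_{\partial_s}$, where $\partial_s$ is the set of vertices $v\le s$ that have a child later than $s$. Let $\Delta_s\in[0,1]$ be the total variation distance from the law of

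$$\bigl(X_{\partial_s\cap S},\;X_{\partial_s\cap T},\;X_{C\cap(-\infty,s]}\bigr)$$

to the set of laws under which the first two entries are independent given the third.

**Theorem 4.4.** *Consider a determinate sequential network with standard Borel spaces, and suppose $C$ d-separates $A$ from $B$. Then either $X_A\perp X_B\mid X_C$, or $\Delta_s\to1$ as $s\to-\infty$.*

The proof is in Appendix C. It assumes neither stationarity nor densities.

**Corollary 4.5.**

*(a) Consider a determinate sequential network with standard Borel spaces. If, for some $\delta>0$, the state has a point mass of size at least $\delta$ at infinitely many $s<0$, then d-separation is sound for all $A,B,C$.*

*(b) Let $\delta_s\to0$ as $s\to-\infty$. There is a determinate sequential network with finite spaces that violates d-separation, and whose state has a point mass of size at least $\delta_s$ for all sufficiently negative $s$.*

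*Proof.* (a) Conditioning on the point mass makes the first two entries constant. It moves the law by at most $1-\delta$, so $\Delta_s\le1-\delta$.

(b) Use the graph of (1) with keys of finite length $\ell_t$. Require $\ell_t=1$ for $t\ge0$, $\ell_t\in\{\ell_{t+1},2\ell_{t+1}\}$, and $\ell_t\to\infty$ as $t\to-\infty$. Apply (1) when the length halves. In other rounds, copy the keys and keep the public variables constant.

Infinitely many halvings precede every round, so the existence, uniqueness and secrecy arguments of Theorem 4.2 apply. A state involves at most two rounds $t,t+1$, and hence has a point mass of size at least $2^{-12\ell_t}$. We may let $\ell_t$ grow as slowly as we like. ∎

A determinate time-homogeneous dynamic network is stationary. With standard Borel spaces, any point mass in the law of its state therefore suffices.

## 5. Conclusion

We characterized the independences implied by an arbitrary infinite Bayesian network. On irreducible sequential graphs, uniqueness of the measure adds nothing to them, while uniqueness with non-vanishing point masses restores d-separation for standard Borel spaces. We have not found the exact criterion for determinate networks on general graphs. Our counterexamples also use deterministic equations, and we make no claim that they exist with uniformly positive kernels.

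# Supplementary Materials

## A. Proof of Theorem 3.4

Clearly 1 implies 2. We show that 3 implies 1, and then that 2 implies 3.

### A.1 Soundness

Fix a represented measure. A set $Q$ disjoint from $C$ **splits** an ancestral set $U$ if

$$X_{U\cap Q}\perp X_{U\setminus(Q\cup C)}\mid X_{U\cap C}.$$

**Lemma A.1.**

*(a) Suppose $Q$ splits $U$, $v\notin U$ and $\mathrm{pa}(v)\subseteq U$. If $\mathrm{fa}(v)\setminus C$ is contained in $Q$ or disjoint from $Q$, then $Q$ splits $U\cup\{v\}$.*

*(b) If $Q$ splits each member of an upward directed family, it splits their union.*

*(c) If disjoint sets $Q_i$ each split $U$, so does their union.*

*Proof.* (a) Call the three vectors in the definition $\alpha,\beta,\gamma$. By symmetry, assume $\mathrm{fa}(v)\subseteq Q\cup C$. Since $U\subseteq\mathrm{nd}(v)$, we have $X_v\perp\beta\mid\alpha,\gamma$. Together with $\alpha\perp\beta\mid\gamma$, this gives

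$$(\alpha,X_v)\perp\beta\mid\gamma.\tag{2}$$

If $v\in C$, move $X_v$ into the conditioning set by weak union.

(b) Take bounded functions of finitely many coordinates, one on each side. Their conditional expectations factorize in all sufficiently large members of the family. Conditional expectations converge in $L^2$ along directed families, so the factorization passes to the union. A monotone class argument completes the proof.

(c) Take bounded functions of finitely many $X_{U\cap Q_i}$, one for each $i$, and a bounded function of the variables in $U\setminus(C\cup\bigcup_iQ_i)$. The conditional expectation of their product factorizes, one $Q_i$ at a time. Apply a monotone class argument again. ∎

Assume condition 3, where by symmetry $A$ does not escape. Since $B\subseteq T$, it suffices to show that $S$ splits $W$. Suppose it does not.

By (b), $S$ fails to split $\mathrm{an}(F_0)$ for some finite $F_0\subseteq W$. By (c), so does some component $Q_0\subseteq S$ of $H(\mathrm{an}(F_0))$.

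Suppose a component $Q_n$ of $H(\mathrm{an}(F_n))$ fails to split $\mathrm{an}(F_n)$. This set is obtained from $\mathrm{an}(\mathrm{pa}(F_n))$ by finitely many steps of type (a), so $Q_n$ fails to split $\mathrm{an}(\mathrm{pa}(F_n))$. By (b) and (c), there are a finite $F_{n+1}\subseteq\mathrm{pa}(F_n)$ and a component $Q_{n+1}\subseteq Q_n$ of $H(\mathrm{an}(F_{n+1}))$ that fails to split $\mathrm{an}(F_{n+1})$.

Choose $k_n\in Q_n$ for each $n$. Add to $F_0$ the witnesses of a path from $A$ to $k_0$, and replace $k_0$ by the start of that path. This is an escape of $A$, a contradiction. ∎

### A.2 Completeness

**Definition A.2.** A **strand** consists of a finite or infinite simple path $u_0,u_1,\ldots$ in $H(W)$, a witness $w_j$ of each edge $u_{j-1}u_j$, and a countable subgraph $R$ of $G$ containing the witnesses. We require that:

- each vertex of $R$ has finitely many incoming edges and at most one outgoing edge in $R$, and equals $w_j$ for only finitely many $j$;
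- every vertex of $R$ leads to a sink, and there are finitely many sinks, all in $A\cup B\cup C$.

A strand is **endless** if its path is infinite, or if $R$ contains an infinite ancestor chain that starts at a sink and consists of descendants of the last path vertex.

**Lemma A.3.** *If $A$ escapes, there is an endless strand with $u_0\in A$. If $G$ is sequential, its path can be taken infinite, with $w_j\to-\infty$.*

*Proof.* Put $U_n=\mathrm{an}(F_n)$ and $U_\infty=\bigcap_nU_n$. These sets are ancestral and decreasing. Join $k_n$ to $k_{n+1}$ by a finite walk in $H(U_n)$ with witnesses in $U_n$, and call it segment $n$. We build $R$ by adding directed paths one at a time, stopping each at its first vertex already in $R$.

*Case 1: some segment has a vertex $u\in U_\infty$.* Each $F_n\cap\mathrm{de}(u)$ is finite and nonempty. Every vertex of $F_{n+1}\cap\mathrm{de}(u)$ has a child in $F_n\cap\mathrm{de}(u)$. König's lemma gives an infinite ancestor chain in $\mathrm{de}(u)$. Extend it forwards to $A\cup B\cup C$ and put it in $R$. Take a simple path in $H(W)$ from $k_0$ to $u$, and add a directed path from each of its witnesses towards $A\cup B\cup C$.

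*Case 2: no segment meets $U_\infty$.* Then no descendant of a segment vertex lies in $U_\infty$. The concatenated walk is infinite, and each vertex occurs only finitely often on it or as a witness. Erase its loops to obtain an infinite simple path.

Route a witness from segment $n$ to $F_n$ inside $U_n$, then through $F_{n-1},\ldots,F_0$. Finish along a path to $A\cup B\cup C$, fixed once for each vertex of $F_0$.

A vertex $v$ on a route lies outside $U_N$ for some $N$. An edge into $v$ therefore comes from the initial part of a route with $n<N$, from one of $F_1,\ldots,F_N$, or from a final path. There are finitely many such edges, so we obtain a strand.

In a sequential graph $\max U_n\to-\infty$. Hence Case 2 applies and $w_j\to-\infty$. ∎

**The group of a strand.** Place a bit $y_j$ at $u_j$ and a bit $z_v$ at each $v\in R$. Let $\Gamma$ be the compact group of solutions over $\mathbb F_2$ of

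$$z_v=\sum_{u\to v\text{ in }R}z_u+\sum_{j:\,w_j=v}(y_{j-1}+y_j).\tag{3}$$

Each sum is finite and uses only bits located in $\mathrm{fa}(v)$. Put $\lambda=y_0+\sum_{v\text{ a sink}}z_v$. The element $\eta$ with $y\equiv1$ and $z\equiv0$ lies in $\Gamma$, vanishes on $C$, and has $\lambda(\eta)=1$.

For each $j$, define $g_j\in\Gamma$ as follows. Start from zero and flip $y_j$. Then, for each path edge at $u_j$, flip $z$ along the route in $R$ from its witness to the sink. The support of $g_j$ lies in $\mathrm{de}(u_j)$, and

$$\lambda(g_j)=\mathbf 1\{j=0\}+\#\{\text{path edges at }u_j\}\pmod 2.$$

This vanishes unless $u_j$ is the last path vertex. If it is the last vertex of an endless strand, also flip $z$ along the infinite chain. That preserves (3) and the support condition, and it makes $\lambda(g_j)=0$.

**The network.** The variable $X_v$ consists of the bits at $v$, and is constant if there are none. Its kernel draws its $y$ bit fairly and computes its $z$ bits by (3). Suppose condition 3 fails.

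- If $A$ and $B$ are not d-separated, take a strand with finite $R$ whose path runs from $u_0\in A$ to $u_n\in B$. Let $\mu$ be Haar measure on $\Gamma$. Summing (3) gives $\lambda+y_n=0$.
- Otherwise both sets escape. Take endless strands from $A$ and from $B$, marking the second with primes. Their paths are disjoint, so each vertex holds at most three bits. Let $\mu$ be Haar measure on the subgroup $\{\lambda+\lambda'=0\}$ of $\Gamma\times\Gamma'$. This subgroup contains every $(g_j,0)$, every $(0,g_j')$, and $(\eta,\eta')$.

Translation by $g_j$ preserves $\mu$, fixes $X_{\mathrm{nd}(u_j)}$ and flips $y_j$. So $y_j$ is fair given the non-descendants of its vertex, and the same holds for $y'_j$. Together with (3), this shows that the network represents $\mu$.

In both cases the parity relation reads $\alpha+\beta+\gamma=0$, where the three terms collect the bits located in $A$, $B$ and $C$. Translation by $\eta$, or by $(\eta,\eta')$, fixes $X_C$ and flips $\alpha$. Given $X_C$, the bit $\alpha$ is therefore fair and is determined by $X_B$. So condition 2 fails. ∎

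## B. Proof of Theorem 4.3

If $A$ and $B$ are not d-separated, use the finite strand of Appendix A. It has finitely many nonconstant variables, so its network is determinate.

Otherwise Lemma A.3 gives disjoint infinite paths $(u_j)$ from $A$ and $(u_j')$ from $B$, whose witnesses tend to $-\infty$. The two paths share no witness. König's lemma gives an infinite ancestor chain in $W$.

For a sufficiently early vertex $v$ of this chain, let $j(v)$ be the largest $j$ with $w_j\notin\mathrm{an}(v)$. It exists by irreducibility and tends to infinity as $v\to-\infty$. Choose chain vertices $v_0>v_1>\cdots$ so that $j_n=j(v_n)$ and its primed analogue $j'_n$ both increase strictly. Then $\mathrm{an}(v_n)$ contains $u_{j_n}$ and every $w_j$ with $j>j_n$, but not $w_{j_n}$.

**The network.** Divide the digits of $k\in\mathbb K$ into three *shares* $k^1,k^2,k^3\in\mathbb K$ according to their position modulo 3. Put $\Phi(k)=k^1+k^2+k^3$. The following rules apply on both paths.

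- Vertex $u_j$ draws a uniform $y_j\in\mathbb K$.
- Vertex $w_j$ computes $d_j=y_{j-1}+y_j$, except that $d_{j_n}=y_{j_n-1}+\Phi(y_{j_n})$.
- Vertex $w_{j_n}$ also draws a uniform $\rho_n\in\{1,2,3\}$ and computes $m_n$, which is share $\rho_n$ of $y_{j_n}$.

Vertex $v_n$ holds $z_n\in\mathbb K$ and a counter $N_n\in\{0,1,\ldots\}$, with

$$z_n=\Phi(z_{n+1})+\sum_{j_n<j\le j_{n+1}}d_j+\sum_{j'_n<j\le j'_{n+1}}d'_j.\tag{4}$$

There is an *alarm at $n$* if $\rho_{n+1}=\rho'_{n+1}$ and that share of $z_{n+1}$ differs from $m_{n+1}+m'_{n+1}$. Set $N_n=N_{n+1}+1$ if there is an alarm at $n$ or if $N_{n+1}>0$. Otherwise set $N_n=0$.

All inputs of $v_n$ originate in $\mathrm{an}(v_n)$, and we copy them to $v_n$ along fixed finite directed paths. We also copy $z_0$, the $d_j$ with $j\le j_0$, and the $d'_j$ with $j\le j'_0$ to $A\cup B\cup C$. Unused vertices are constant.

**Existence.** Make all draws independently, and put $N_n=0$ and $z_n=\zeta_n:=y_{j_n}+y'_{j'_n}$. The sums in (4) telescope and no alarm occurs, so all equations hold. Each variable is a function of the draws at its ancestors. Hence the law is represented.

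**Uniqueness.** Take any measure represented by an ancestral subnetwork. The draws at distinct vertices are independent, because the latest of finitely many vertices has the others as non-descendants. It remains to show that $z_n=\zeta_n$ and $N_n=0$ whenever $v_n$ is present.

The error $\varepsilon_k=z_k+\zeta_k$ is a function of $X_{\mathrm{an}(v_k)}$ and satisfies $\varepsilon_k=\Phi(\varepsilon_{k+1})$. So $\varepsilon_n\ne0$ forces $\varepsilon_k\ne0$ for all $k>n$.

The draws $\rho_k,\rho'_k$ are made outside $\mathrm{an}(v_k)$, so they are independent and uniform given $X_{\mathrm{an}(v_k)}$. On $\{\varepsilon_k\ne0\}$, an alarm at $k-1$ therefore has conditional probability at least $1/9$. That alarm is a function of $X_{\mathrm{an}(v_{k-1})}$. Successive conditioning gives, for $M\ge n$,

$$P(\varepsilon_n\ne0\text{ and no alarm at }M,\ldots,M+L-1)\le(8/9)^L.$$

Thus $\varepsilon_n\ne0$ almost surely entails infinitely many alarms. This is impossible, since an alarm at $k\ge n$ forces $N_n>k-n$. So all errors vanish and there are no alarms. A positive $N_n$ would now give an infinite decreasing sequence of positive integers, so $N_n=0$.

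**Dependence.** We have

$$y_0+y'_0+\Phi(z_0)+\sum_{j\le j_0}d_j+\sum_{j\le j'_0}d'_j=0.$$

As before, write this as $\alpha+\beta+\gamma=0$ with terms located in $A,B,C$.

Fix $\kappa_{-1}\in\mathbb K$. Given all the $\rho$'s, let $\kappa_n$ carry $\kappa_{n-1}$ in the first share other than $\rho_n$ and $\rho'_n$, and zero in its other shares. Put $j_{-1}=j'_{-1}=0$. For each $n\ge-1$, add $\kappa_n$ to $y_j$ when $j_n\le j<j_{n+1}$, and do the same on the primed path.

This map preserves the measure and fixes all the variables $\rho,d,m,z,N$, so it fixes $X_C$. It adds $\kappa_{-1}$ to $\alpha$. Given $X_C$, the variable $\alpha$ is therefore uniform and is determined by $X_B$. ∎

## C. Proof of Theorem 4.4

Write $h(p,q)=1-\int\sqrt{dp\,dq}$ for the squared Hellinger distance. It satisfies $h(p,q)\le2h(p,r)+2h(r,q)$ and is lower semicontinuous under weak convergence.

**Lemma C.1.** *Let $\mu,\lambda$ be probability measures, and let $\mathcal F_s\subseteq\cdots\subseteq\mathcal F_0$ be a finite filtration. For $t$ in a subset of $(s,0]$, let $p_t,r_t$ be the conditional laws under $\mu,\lambda$, given $\mathcal F_{t-1}$, of an $\mathcal F_t$-measurable standard Borel variable $Y_t$. If $\omega\le\mu$ and $\omega\le\lambda$, then $\omega\{\sum_th(p_t,r_t)>L\}\le e^{-L}$.*

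*Proof.* Let $g_t$ be the measure $\sqrt{d\mu\,d\lambda}$ formed on $\mathcal F_t$. By Cauchy–Schwarz, forming it on a smaller σ-field gives a larger measure on that σ-field. Passing through $\mathcal F_{t-1}\vee\sigma(Y_t)$ gives

$$g_t|_{\mathcal F_{t-1}}\le(1-h(p_t,r_t))\,g_{t-1},$$

with factor 1 at unused times. Hence $\int\exp(\sum_th(p_t,r_t))\,dg_0\le1$. Finally, $\omega\le g_0$ on $\mathcal F_0$. ∎

Suppose $\Delta_s$ does not tend to 1. By Lemma A.1(a,b), it suffices to show that $S$ splits $W\cap(-\infty,0]$. We restrict the network to this set and call its unique measure $\mu$.

Let $\alpha_t,\beta_t,\gamma_t$ list the variables of $S,T,C$ up to time $t$. A vertex $t$ is an *$S$-step* if $\mathrm{fa}(t)\subseteq S\cup C$. Otherwise $\mathrm{fa}(t)\subseteq T\cup C$, and it is a *$T$-step*.

For $t\in C$, let $q_t$ be the law of $X_t$ given $\gamma_{t-1}$. Let $p_t$ be its law given $(\beta_{t-1},\gamma_{t-1})$ at an $S$-step, and given $(\alpha_{t-1},\gamma_{t-1})$ at a $T$-step. These are the public forecast and the forecast of the opposite side. Put $h_t=h(p_t,q_t)$. Sums and products below run over $C$.

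**Step 1: $\sum_t h_t<\infty$ almost surely.** Let $\alpha^s_t,\beta^s_t$ be the restrictions of $\alpha_t,\beta_t$ to $\partial_s\cup(s,t]$. For some $\delta>0$ and infinitely many $s<0$, there is a law $\lambda$ of $(\alpha_s^s,\beta_s^s,\gamma_s)$ that is conditionally independent and lies within $1-\delta$ of the true law.

Extend $\lambda$ to time 0 by the network's kernels. The true law is extended by the same kernels, so the two still dominate a common measure $\omega$ of mass at least $\delta$.

Define $p_t^s$ like $p_t$, using the restricted histories. Let $r_t$ be the public forecast under $\lambda$. Applying (2) inductively shows that $r_t$ is also the opposite side's forecast under $\lambda$.

Choose $L$ with $3e^{-L}\le\delta/2$. Apply Lemma C.1 three times: to $(\beta_t^s,\gamma_t)$ at the $S$-steps, to $(\alpha_t^s,\gamma_t)$ at the $T$-steps, and to $\gamma_t$ at all steps in $C$. This gives

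$$\mu\Bigl\{\sum_{s<t\le0}h(p_t^s,q_t)\le6L\Bigr\}\ge\delta/2.$$

With probability at least $\delta/2$, the bound holds for infinitely many $s$. Embed each variable's space in $[0,1]$. Martingale convergence gives $p_t^s\to p_t$ weakly almost surely as $s\to-\infty$. By lower semicontinuity and Fatou's lemma, the event $D=\{\sum_t h_t<\infty\}$ has positive probability.

For every $t$, the event $D$ depends only on variables before $t$. So $\mu(\cdot\mid D)$ is Markov at every vertex. Uniqueness forces $\mu(D)=1$.

**Step 2: conditionally independent approximations.** Define $\nu_t$ as follows. Draw $\gamma_t$ from $\mu$, draw $\alpha_t$ and $\beta_t$ independently from their $\mu$-laws given $\gamma_t$, and apply the kernels up to time 0. Then $\nu_t$ is Markov at each vertex after $t$. By the argument of Lemma A.1(a), it satisfies $\alpha_0\perp\beta_0\mid\gamma_0$.

If $t\notin C$, then $\nu_{t-1}=\nu_t$. Suppose $t\in C$ is an $S$-step; $T$-steps are symmetric. Up to time $t$, both measures can be generated in three stages:

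1. Draw $(\beta_{t-1},\gamma_{t-1})$ from $\mu$.
2. Draw $X_t$ from $q_t$ for $\nu_{t-1}$, or from $p_t$ for $\nu_t$.
3. Draw $\alpha_{t-1}$ from its $\mu$-law given $\gamma_t$.

Let $Z_t$ be a jointly measurable density of the absolutely continuous part of $q_t$ with respect to $p_t$, evaluated at $X_t$. Then $\nu_{t-1}\ge Z_t\nu_t$. For $s<t$ it follows that $\nu_s\ge\Pi^S\Pi^T\nu_t$, where the two factors are the products of $Z_u$ over the $S$-steps and the $T$-steps in $(s,t]$.

The factor $\Pi^S$ depends only on $(\beta_t,\gamma_t)$, and $\Pi^T$ only on $(\alpha_t,\gamma_t)$. Each pair has the same law under $\nu_t$ as under $\mu$. Since $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,

$$\|\nu_s-\nu_t\|\le\mathbb E_\mu(1-\Pi^S)_++\mathbb E_\mu(1-\Pi^T)_+.\tag{5}$$

**Step 3: convergence.** Work under $\mu$ in the filtration of $(\beta_u,\gamma_u)$. At an $S$-step $u\in C$, the variable $h_u$ is predictable. The conditional mean of $Z_u$ is at most 1, and that of $\sqrt{Z_u}$ is $1-h_u$.

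Fix $\epsilon\in(0,1)$. Let $\Pi$ be $\Pi^S$ stopped just before the running sum of these $h_u$ exceeds $\epsilon$. Over the retained steps, $\sqrt\Pi/\prod(1-h_u)$ has mean 1, and $\prod(1-h_u)\ge1-\epsilon$. So $\mathbb E\sqrt\Pi\ge1-\epsilon$. As $\mathbb E\Pi\le1$, we get $\mathbb E(1-\sqrt\Pi)^2\le2\epsilon$. Using $(1-x)_+\le2|1-\sqrt x|$,

$$\mathbb E_\mu(1-\Pi^S)_+\le2\sqrt{2\epsilon}+\mu\Bigl\{\sum_{u\le t}h_u>\epsilon\Bigr\}.$$

The same bound holds for $\Pi^T$. By Step 1 and (5), the sequence $\nu_t$ is Cauchy in total variation as $t\to-\infty$. Its limit is Markov at every vertex, so by uniqueness it equals $\mu$.

**Step 4: the limit is conditionally independent.** Let $f$ be a $[0,1]$-valued function of $\alpha_0$, and put $\varphi_t=\mathbb E_{\nu_t}[f\mid\gamma_0]\in[0,1]$. For every $[-1,1]$-valued function $g$ of $(\beta_0,\gamma_0)$ we have $\mathbb E_{\nu_t}[(f-\varphi_t)g]=0$. Replacing $\nu_t$ by $\mu$ and maximizing over $g$ gives

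$$\mathbb E_\mu\bigl|\mathbb E_\mu[f\mid\beta_0,\gamma_0]-\varphi_t\bigr|\le2\|\mu-\nu_t\|\to0.$$

Thus $\mathbb E_\mu[f\mid\beta_0,\gamma_0]$ is a function of $\gamma_0$, and $\alpha_0\perp\beta_0\mid\gamma_0$ under $\mu$. ∎
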